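# Two Communication Rounds Reproduce Centralized MPC with High Probability in Large Populations of Noisy Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) with a fixed communication budget is usually suboptimal. We show that in large populations this loss can be avoided. We consider $M$ linear agents with polytopic input constraints, soft local state constraints and a fixed number of coupling constraints. Their coordinator receives only sums of messages. Each agent is driven by independent, nondegenerate noise whose law it knows. Under uniform boundedness and rank conditions, and after $O(\log\log M)$ start-up rounds, two rounds of $O(\log M)$ numbers per sample yield exactly the centralized MPC input. This holds with high probability over polynomially many samples, as long as the average state norm and the optimal multiplier stay bounded. Two lower bounds for a scalar example complete the result. For inverse-polynomial accuracy, one round needs $\Omega(\sqrt M)$ bits. Without noise, any fixed number $\ell$ of rounds needs $\Omega(M^{1/\ell})$ bits in the worst case.

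## 1. Introduction

Many control problems involve a large number of simple devices that share a few resources, as when flexible loads draw power from one feeder. Model predictive control (MPC) handles the shared limits by solving an optimal control problem (OCP) at every sample. Dual decomposition lets each device solve its own part while a coordinator adjusts a price. Each adjustment costs one round of communication, and only a few rounds fit in a sampling period.

Belgioioso et al. (2022) study this architecture within time-distributed optimization (Liao-McPherson et al., 2020). They prove that a sufficiently large fixed number of regularized dual ascent steps gives local input-to-state stability. The resulting controller shares the qualitative properties of optimal MPC, but it applies different inputs and can violate the coupling constraints. It is natural to ask whether a fixed budget can recover optimal MPC itself.

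In this paper, we show that it can when the population is large and the agents are subject to independent noise. For agents satisfying the assumptions of Section 2, two rounds of logarithmic size give the exact centralized input with high probability. This holds during transients and with active hard coupling constraints, until the state leaves a prescribed bounded operating set (Theorem 1). For stable agents with bounds on their aggregate input, we remove the last restriction (Corollary 1). A scalar example shows that, with short messages, neither the second round (Theorem 2) nor the noise (Theorem 3) can be dropped.

The noise acts in three ways. It spreads out the prices at which agents change active set. If it has full support, it also makes the dual strongly convex without regularization. Finally, it averages out, so a simulation with fictitious noise predicts the next optimal price to within about $M^{-1/2}$. One Newton step reduces this error to about $1/M$. Only $O(\log M)$ agents then have an undecided active set, and the second round treats them exactly.

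Earlier work on limited communication obtains stability or feasibility from stopping rules and constraint tightening (Giselsson and Rantzer, 2014; Köhler et al., 2019), iteration bounds (Stomberg et al., 2024), or fast sampling (Chen et al., 2025). Mean-field designs are exact only in the limit $M\to\infty$ (Huang et al., 2007; Séguret et al., 2020). Active-set and Newton methods can terminate exactly, after a data-dependent number of rounds (Stomberg et al., 2021; Cominetti et al., 2014). For linear programs, Assadi et al. (2019) give worst-case trade-offs between rounds and message size, and Vempala et al. (2019) give a smoothed analysis with logarithmically many rounds. We know of no earlier result that reproduces constrained MPC with a constant number of short aggregated messages.

Several ingredients are classical:

- smoothing of demand by aggregation (Trockel, 1984);
- one Newton step from a root-$M$ consistent estimate (Bickel, 1975);
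- exact solution by lumping the data outside a confidence band (Floyd and Rivest, 1975; Portnoy and Koenker, 1997);
- solving a predicted OCP in advance (Zavala and Biegler, 2009).

The main new step is a forecast that keeps root-$M$ accuracy in closed loop without using additional rounds. The lower bounds are analogues of those for selection (Munro and Paterson, 1980), and the second adapts the pointer-jumping argument of Nisan and Wigderson (1993).

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B(\pi,r)$ is a closed ball. For $x=(x^1,\dots,x^M)$ we write $\|x\|_{\rm av}=\frac1M\sum_i\|x^i\|$. The distance between pairs $(\xi,\lambda)$ and $(\xi',\lambda')$ is $\|\xi-\xi'\|+\|\lambda-\lambda'\|$. We denote the indicator of a convex set by $\mathcal I_S$, the conjugate by $g^*$, and the proximal map by $\mathrm{prox}$. The letters $C,c$ denote positive constants that may change between lines. They depend only on $n,m,p,N,K,\Lambda$ and the density bound in Assumption 2, and never on $M$ or on time.

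## 2. Problem Setting

Agent $i\in\{1,\dots,M\}$ has state $x^i_t\in\mathbb R^n$, input $u^i_t\in\mathcal U^i\subset\mathbb R^m$, and dynamics

$$x^i_{t+1}=A^ix^i_t+B^iu^i_t+w^i_{t+1}+d^i_{t+1},\qquad x^i_0=\bar x^i+w^i_0+d^i_0. \tag{1}$$

The noises $w^i_t$ are independent across agents and of the past. Agent $i$ knows $\bar x^i$, measures $x^i_t$, and can sample from the laws of its own noise. The disturbance $d_t$ is unknown and satisfies $\|d_t\|_{\rm av}\le\delta$. It may depend on everything that happens before $w_t$ is drawn.

The centralized controller solves

$$\min_{\nu^i\in(\mathcal U^i)^N}\ \frac1M\sum_i f^i(\nu^i,x^i)+g\Big(\frac1M\sum_i (F^ix^i+E^i\nu^i)\Big) \tag{2}$$

and applies the first inputs, denoted $\kappa^i(x)$. With $\xi_0=x^i$ and $\xi_{k+1}=A^i\xi_k+B^i\nu_k$, the local cost is

$$f^i(\nu,x^i)=\sum_{k=1}^{N}q^i_k(\xi_k)+\frac12\sum_{k=0}^{N-1}\|\nu_k\|^2_{R^i},\qquad q^i_k(\xi)=\tfrac12\|\xi\|^2_{Q^i_k}+\tfrac12\|(W^i_k\xi-\omega^i_k)_+\|^2 .$$

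The second term of $q^i_k$ is an optional soft state constraint. We write $E^i=[E^i_0\ \cdots\ E^i_{N-1}]$.

The function $g:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is closed, proper and convex. The choice $g=\mathcal I_{\mathcal Y}$ gives hard coupling constraints. Adding $\epsilon\|\cdot\|^2$ to $g^*$ gives the dual regularization of Belgioioso et al. (2022), scaled per agent. Convex costs on the aggregate are also allowed.

**Assumption 1.** There is $K\ge1$ such that, for all $i$ and $k$:

1. $A^i,B^i,E^i,F^i,Q^i_k,R^i,W^i_k,\omega^i_k$ have norm at most $K$, the matrix $W^i_k$ has at most $K$ rows, and $Q^i_k,R^i\succeq I/K$;
2. $\|A^i\xi\|\ge\|\xi\|/K$ and $\|B^i\nu\|\ge\|\nu\|/K$ for all $\xi,\nu$;
3. $\mathcal U^i$ is a polytope with at most $K$ facets, and $\mathbb B(0,1/K)\subseteq\mathcal U^i\subseteq\mathbb B(0,K)$.

**Assumption 2.** Each $w=w^i_t$ satisfies $\mathbb E\exp(\|w\|^2/K^2)\le2$, and $a^\top w$ has density at most $K$ for every unit vector $a$. In addition, one of the following holds:

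- (a) each $w^i_t$ has a density bounded below by a fixed positive continuous function on $\mathbb R^n$, and $\frac1M\sum_iE^i(E^i)^\top\succeq I/K$;
- (b) $g^*$ is $1/K$-strongly convex.

Case (a) covers Gaussian noise with hard coupling constraints. Case (b) covers bounded noise with regularization. The noise need not be centered.

Given a price $\lambda\in\mathbb R^p$, the response of agent $i$ in state $\xi$ is

$$U^i(\xi,\lambda)=\arg\min_{\nu\in(\mathcal U^i)^N}\ f^i(\nu,\xi)+\lambda^\top E^i\nu .$$

Its demand, its nominal successor state, and the average demand are

$$y^i(\xi,\lambda)=F^i\xi+E^iU^i(\xi,\lambda),\qquad \phi^i(\xi,\lambda)=A^i\xi+B^iU^i_0(\xi,\lambda),\qquad Y(x,\lambda)=\frac1M\sum_iy^i(x^i,\lambda).$$

The dual cost is

$$\psi(\lambda,x)=g^*(\lambda)-\frac1M\sum_i\big[f^i(U^i(x^i,\lambda),x^i)+\lambda^\top y^i(x^i,\lambda)\big].$$

The function $\psi-g^*$ is convex in $\lambda$ with gradient $-Y$. A price is *optimal* if $Y(x,\lambda)\in\partial g^*(\lambda)$. The responses to an optimal price form the unique solution of (2).

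Fix any $\Lambda\ge1$, let $\mathcal B=\mathbb B(0,\Lambda)$, and define the operating set

$$\Omega=\{x:\ \|x\|_{\rm av}\le\Lambda\ \text{ and some optimal price lies in }\mathcal B\}.$$

In one *round*, every agent forms a vector, the coordinator gathers only the sum of these vectors, and it then broadcasts a reply. The message size is the length of the gathered vector.

## 3. Distributed Optimization Strategy

The scheme maintains forecasts $\pi_0,\dots,\pi_{D-1}\in\mathcal B$ of the optimal prices at times $t,\dots,t+D-1$. It relies on a *margin*, which tells an agent how far it is from a change of active set. Each agent computes its margin from its local solution.

**Lemma 1.** Under Assumption 1 there are a constant $L\ge\max\{2,K\}$ and 1-Lipschitz margins $\rho^i\ge0$ such that:

1. $U^i,y^i,\phi^i$ are $L$-Lipschitz, and are affine within distance $\rho^i(\xi,\lambda)$ of $(\xi,\lambda)$;
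2. under Assumption 2, $\mathbb P[\rho^i(\xi+w^i_t,\lambda)\le r]\le Cr$ for all $\xi,\lambda$ and $r\ge0$;
3. for each $k$ and $\lambda\in\mathcal B$, there is $\xi$ with $\|\xi\|\le C$ and $U^i_k(\xi,\lambda)=0$.

*Proof:* See Appendix A. □

All linearizations below are computed by the chain rule. Where $\rho^i=0$, the Jacobian of $U^i$ is taken to be zero.

At time $t$, the agents draw fresh independent copies $\hat w_1,\dots,\hat w_D$ of $w_{t+1},\dots,w_{t+D}$. For trial prices $\gamma_0,\gamma_1,\dots$, they define the *rehearsal*

$$\hat x_0=x_t,\qquad \hat x^i_{k+1}=\phi^i(\hat x^i_k,\gamma_k)+\hat w^i_{k+1},\qquad G_k(\gamma_0,\dots,\gamma_k)=Y(\hat x_k,\gamma_k). \tag{3}$$

Each $G_k$ is an average of local functions, so its linearization can be gathered.

For a continuous demand model $h$ and the set $S=\mathcal B\cap\mathbb B(\pi,r)$, let $\mathrm{sol}(h,\pi,r)$ be a point $\lambda$ with

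$$h(\lambda)\in\partial(g^*+\mathcal I_S)(\lambda).$$

If $S$ meets the domain of $g^*$, such a point exists by Brouwer's theorem applied to $\lambda\mapsto\mathrm{prox}_{g^*+\mathcal I_S}(\lambda+h(\lambda))$. Otherwise we return $\pi$. For the models in Algorithm 1, finding this point is a convex program in $p$ variables.

The parameters are the number of rounds $\ell\ge1$, a confidence level $z\ge\log M$, and a large constant $\Theta$. Set $\eta=\delta+\sqrt{z/M}$ and

$$r_0=s_0=\Theta\eta,\qquad r_{k+1}=\sqrt{r_k/\Theta},\qquad s_{j+1}=\max\{\Theta s_j^2,\ z/M\}. \tag{4}$$

Let $D$ be the smallest positive integer with $r_{D-1}>\Theta^{-3}$, and let $\Gamma\subset\mathcal B$ be a fixed finite $\Theta^{-4}$-net.

---

**Algorithm 1** (sampling period $t$)

**Input:** forecasts $\pi_0,\dots,\pi_{D-1}$. Set $\lambda^0=\pi_0$.

1. *Rehearsal, sent with the first round.* For $1\le k<D$, gather the linearization $\bar G_k$ of $G_k$ at $(\pi_0,\dots,\pi_k)$. For each $\gamma\in\Gamma$, gather the linearization $\bar G^\gamma_D$ of $G_D$ at $(\pi_0,\dots,\pi_{D-1},\gamma)$.

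2. *Newton rounds, $j=0,\dots,\ell-2$.* Gather the linearization $h$ of $Y(x_t,\cdot)$ at $\lambda^j$. Broadcast $\lambda^{j+1}=\mathrm{sol}(h,\lambda^j,s_j)$.

3. *Closing round, $j=\ell-1$.* Agents with $\rho^i(x^i_t,\lambda^j)\le s_j$ are *marginal* and send their state and model. The others send their linearized demand. Form $h$ from these linearizations and the exact demands of the marginal agents. Set $\lambda_t=\mathrm{sol}(h,\lambda^j,s_j)$.

4. *Forecast update.* Set $\pi^+_0=\lambda_t$. For $k=1,\dots,D-1$, set
$$h_k=\bar G_k(\pi^+_0,\dots,\pi^+_{k-1},\cdot),\qquad \pi^+_k=\mathrm{sol}(h_k,\pi_k,r_k).$$
With $h_D(\gamma)=\bar G^\gamma_D(\pi^+_0,\dots,\pi^+_{D-1},\gamma)$, choose
$$\pi^+_D\in\arg\min_{\gamma\in\Gamma}\big\|\gamma-\mathrm{prox}_{g^*+\mathcal I_{\mathcal B}}(\gamma+h_D(\gamma))\big\|.$$
The closing broadcast contains $\pi^+_0,\dots,\pi^+_D$.

**Output:** inputs $u^i_t=U^i_0(x^i_t,\lambda_t)$ and next forecasts $\pi^+_1,\dots,\pi^+_D$.

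---

The marginal records can be recovered from a sum by a standard device (Eppstein and Goodrich, 2011). Let $k_{\max}=\lceil\Theta Ms_{\ell-1}\rceil$. A marginal agent $i$ with record $e^i$ contributes the vectors $i^l(1,e^i)$ for $l=0,\dots,k_{\max}$. The first components give the number of marginal agents and the power sums of their indices. If this number is at most $k_{\max}$, Newton's identities determine the indices, and a Vandermonde system determines the records. Otherwise the coordinator keeps $\lambda^{\ell-1}$. The same decoding works modulo any prime larger than $M$.

For start-up, Steps 1 and 4 are run for $t=-D,\dots,-1$, before $x_0$ is drawn. By convention, at negative times the state is $\bar x$, the successor map is the identity, and there are no disturbances. All prices and forecasts that refer to negative times are fixed at zero.

### 3.1 Regularity Created by the Noise

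The next lemma shows that a single step of noise makes the dual problem well behaved, wherever the agents were before it.

**Lemma 2.** Let Assumptions 1 and 2 hold, with $M\ge3$ and $\log M\le z\le cM$. There are constants $C_0,\mu>0$ such that, for any deterministic $x'$, the configuration $x=x'+w_t$ satisfies the following with probability at least $1-e^{-2z}$:

1. $\|w_t\|_{\rm av}\le2K$;
2. $\#\{i:\rho^i(x^i,\lambda)\le r\}\le C_0Mr$ for all $\lambda\in\mathcal B$ and $r\ge z/M$;
3. if $\|x\|_{\rm av}\le\Lambda$, then $\psi(\cdot,x)$ is $\mu$-strongly convex on $\mathcal B$.

*Proof:* See Appendix A. □

Suppose that $x\in\Omega$ has property 3. Its optimal price $\lambda^*\in\mathcal B$ is then unique. For every closed convex $S\subseteq\mathcal B$ containing $\lambda^*$,

$$v\in\partial(g^*+\mathcal I_S)(\lambda)\quad\Longrightarrow\quad\|\lambda-\lambda^*\|\le\|v-Y(x,\lambda)\|/\mu. \tag{5}$$

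Indeed, $v-Y(x,\lambda)$ and $0$ are subgradients of $\psi(\cdot,x)+\mathcal I_S$ at $\lambda$ and $\lambda^*$, respectively.

## 4. Exactness and Robustness Analysis

We now state the main result for the interconnection of (1) with Algorithm 1.

**Theorem 1** (Exact tracking of centralized MPC). Let Assumptions 1 and 2 hold. There is a constant $\Theta$ with the following property. Let $M\ge3$, $\ell\ge1$, $z\ge\log M$ and $\eta\le\Theta^{-4}$. For every $T\ge0$, each statement below holds with probability at least $1-(T+1)e^{-z}$, simultaneously for all $t\le T$ with $x_0,\dots,x_t\in\Omega$.

1. Algorithm 1 applies $u_t=\kappa(x_t)$. Its message size is at most
$$C\big(z+M(\Theta^2\eta)^{2^{\ell-1}}\big). \tag{6}$$

2. Suppose that the local models are specified by $O(\log M)$ bits, and that the agents round all other transmitted data to multiples of $\varepsilon\in(0,M^{-2}]$. Then $\max_i\|u^i_t-\kappa^i(x_t)\|\le C\varepsilon$. Each entry counted in (6) can be a residue modulo a prime of $O(\log(1/\varepsilon))$ bits.

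3. If the closing round is replaced by a Newton round, then $\max_i\|u^i_t-\kappa^i(x_t)\|\le Ls_\ell$, with message size at most $C(\log\log M)^2$.

The start-up takes $D\le\lceil\log_2\log_2M\rceil$ rounds.

*Proof:* See Appendix B. □

The theorem needs no strict complementarity and no bound on how fast the optimal price moves. Formula (6) quantifies robustness. With $\ell\ge2$ rounds, messages of size $O(z)$ tolerate adversarial disturbances up to $\delta=cM^{-2^{1-\ell}}$. In particular, $O(\log\log M)$ rounds tolerate a small constant $\delta$. The variant in statement 3 sends no individual records. With one round, $z=O(\log M)$ and $\delta\le M^{-1/2}$, its input error is $O(\log M/M)$.

**Corollary 1** (Two rounds). Let Assumptions 1 and 2 hold. Take $\ell=2$, $\delta\le M^{-1/2}$ and $z=\alpha\log M$ for a fixed $\alpha\ge1$. For all large $M$, the message size is $O(\log M)$. With probability at least $1-(T+1)M^{-\alpha}$, the distributed and centralized closed loops under the same disturbances coincide up to time $T$ or their first exit from $\Omega$.

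Suppose in addition that:

- $\|(A^i)^k\|\le K(1-1/K)^k$ for all $i,k$, and $\|\bar x\|_{\rm av}\le K$;
- $F^i=0$ for all $i$, and $g=\mathcal I_{\mathcal Y}$ with $\mathbb B(0,1/K)\subseteq\mathcal Y$.

Then $\Lambda$ can be chosen independently of $M$ so that an exit by time $T$ has probability at most $(T+1)e^{-M}$.

*Proof:* See Appendix B. □

While the two loops coincide, the distributed controller has the same cost, constraint satisfaction and state bounds as centralized MPC.

## 5. Illustrative Example and Lower Bounds

Consider scalar agents whose inputs must sum to zero. Take

$$N=p=1,\quad A^i=R^i=Q^i_1=\tfrac12,\quad B^i=E^i=1,\quad F^i=0,\quad \mathcal U^i=[-1,1],\quad g=\mathcal I_{\{0\}},$$

with no soft constraints. Put $a^i=-x^i_0/4$ and let $\mathrm{sat}$ be the projection onto $[-1,1]$. The response of agent $i$ is $\mathrm{sat}(a^i-\lambda)$, and the optimal price is a zero of

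$$H(\lambda)=\sum_i\mathrm{sat}(a^i-\lambda). \tag{7}$$

Each term of (7) has two breakpoints. Under Gaussian noise, about $\sqrt M$ breakpoints lie within the forecast error of the optimal price. One round cannot resolve all of them with a short message, as we show next.

In a *$b$-bit protocol*, each agent chooses in each round an element of an abelian group of order at most $2^b$, and the sum is broadcast. Messages and inputs may be arbitrary measurable functions of the agent's state, earlier broadcasts and shared randomness. All models, all noise laws and $\bar x$ are common knowledge. The following bounds concern the period $t=0$.

**Theorem 2** (One round is insufficient). Let $\bar x=d_0=0$ and $w^i_0\sim\mathcal N(0,16)$. There is an absolute constant $c>0$ such that, for all large even $M$, every one-round protocol with $b\le c\sqrt M$ satisfies

$$\mathbb P\big[\max_i|u^i_0-\kappa^i(x_0)|>M^{-2}/100\big]\ge c.$$

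*Proof:* See Appendix C. □

This example satisfies Assumptions 1 and 2(a). For $\Lambda=10$, we have $x_0\in\Omega$ with probability tending to one. Theorem 1 therefore attains this accuracy, with probability tending to one, in two rounds of $O(\log^2M)$ bits. It also attains it in one round of $O(\sqrt M\log^{3/2}M)$ bits, so Theorem 2 is tight up to logarithmic factors.

**Theorem 3** (Noise is needed). Let $w_0=0$, $\ell\ge1$ and $M\ge2^{\ell+4}$. There are $\bar x$ with $|\bar x^i|\le4$ and a finite set of disturbances with $|d^i_0|\le1/M$ for which the following holds. If, for each disturbance in the set, an $\ell$-round protocol achieves $\max_i|u^i_0-\kappa^i(x_0)|\le M^{-3\ell-5}$ with probability at least $3/4$, then

$$b\ge\frac{M^{1/\ell}}{512\,\ell^4}.$$

*Proof:* See Appendix D. □

For fixed $\ell$, adding $\mathcal N(0,16)$ noise to these same instances makes the same accuracy attainable in two rounds of $O(\log^2M)$ bits. Random disturbances can thus reduce the required message size from polynomial to polylogarithmic.

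## 6. Conclusion

For large populations satisfying our rank and noise assumptions, two short aggregated rounds per sample reproduce centralized MPC with high probability on any bounded operating set. With messages of polylogarithmic size, one round does not suffice in general.

The result is asymptotic in $M$, and its constants can grow rapidly with the horizon, the number of coupling constraints and $\Lambda$. The exact scheme also discloses the data of the marginal agents. Hard local state and terminal constraints, which Belgioioso et al. (2022) allow, are not covered, because their breakpoints need not move with the state. Removing this restriction and finding practical constants remain open.

## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

We drop the index $i$ and write $x$ for the agent's state. The cost $f(\cdot,x)$ is $1/K$-strongly convex, $\nabla f$ is $C$-Lipschitz, and the feasible set is fixed. Hence $U$ is $C$-Lipschitz in $(x,\lambda)$. The same holds for $y$, $\phi$, the optimal states $\xi_k$, and the vectors

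$$\theta_k=\nabla q_k(\xi_k)+A^\top\theta_{k+1},\quad \theta_{N+1}=0,\qquad v_k=B^\top\theta_{k+1}+E_k^\top\lambda .$$

Let $L\ge\max\{2,K\}$ be a common Lipschitz constant. An input sequence is optimal if and only if $\nu_k=P(v_k)$ for all $k$, where

$$P(v)=\arg\min_{\nu\in\mathcal U}\ \tfrac12\|\nu\|_R^2+v^\top\nu .$$

*Statement 1.* The map $P$ is $K$-Lipschitz and piecewise affine. It has one piece for each linearly independent active set, and each piece is given by at most $K$ inequalities (Bemporad et al., 2002). Thus $P$ is affine on each closed cell of an arrangement of at most $C$ hyperplanes. The same is true of each $\nabla q_k$.

Define $\rho$ as $1/L$ times the least distance from any of $v_0,\dots,v_{N-1},\xi_1,\dots,\xi_N$ to a hyperplane of its arrangement. This function is 1-Lipschitz.

A *pattern* is a choice of closed cell for each of these vectors. There are at most $C$ patterns. If two parameters $(x,\lambda)$ share a pattern, convex combinations of their solutions satisfy the optimality conditions. Each pattern therefore holds on a convex parameter set, on which all the quantities above are affine. If $\rho>0$, the current pattern persists within distance $\rho$. This proves statement 1.

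*Statement 2.* Fix $\lambda$. For $1\le k\le N$, let $V_k$ be the optimal cost from stage $k$, including $q_k$ and the price terms. It is $1/K$-strongly convex. By Danskin's theorem, its gradient is the first costate of the tail problem. Hence $\nabla V_k$ is $C$-Lipschitz, $\|\nabla V_k(0)\|\le C$, and $\theta_k=\nabla V_k(\xi_k)$. By dynamic programming, the optimal trajectories are characterized by

$$\xi_k=A^{-1}\big[\xi_{k+1}-BP\big(B^\top\nabla V_{k+1}(\xi_{k+1})+E_k^\top\lambda\big)\big],\qquad 0\le k<N. \tag{A.1}$$

It follows that $x=\xi_0$ is a $C$-Lipschitz function of $\xi_k$. By strong convexity of $V_k$, it is also a $C$-Lipschitz function of $\theta_k$.

Consider the convex set of states $x$ with a given pattern. If it has empty interior, it lies in a hyperplane and has probability zero. Otherwise, $\xi_k$ and $\theta_k$ are affine on it, and their Jacobians are square matrices with least singular value at least $c$. For a unit vector $a$, the gradients of $a^\top\xi_k$ and $a^\top v_k$ therefore have norm at least $c$. The second bound uses $\|Ba\|\ge1/K$.

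Up to a null set, $\{x:\rho\le r\}$ is thus covered by $C$ slabs of width $Cr$. Each slab has probability at most $Cr$ by Assumption 2.

*Statement 3.* The map $\nabla V_{k+1}$ is a bijection with a $K$-Lipschitz inverse. Choose $\xi_{k+1}$ with

$$\nabla V_{k+1}(\xi_{k+1})=-B(B^\top B)^{-1}E_k^\top\lambda ,$$

and run (A.1) backwards. This gives $\|\xi_0\|\le C$ and $v_k=0$. Hence $U_k=P(0)=0$. □

### Proof of Lemma 2

Write $w=w_t$.

*Statement 1.* If $\|w\|_{\rm av}>2K$, then $\sum_i\|w^i\|^2/K^2>4M$. By Markov's inequality, this has probability at most $2^Me^{-4M}\le e^{-M}$.

*Statement 2.* Take a $1/M$-net of $\mathcal B$ with at most $(3\Lambda M)^p$ points. For a net point and an integer $1\le j\le M+2$, let $X$ count the agents with margin at most $j/M$. This is a sum of independent indicators, and $\mathbb EX\le Cj$ by Lemma 1. Since $\mathbb Ee^X\le e^{2\mathbb EX}$, we have $\mathbb P[X>2Cj+u]\le e^{-u}$.

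Take $u=C'z$ with $C'$ large. Because $z\ge\log M$, all these bounds hold together with probability at least $1-\frac12e^{-2z}$. For general $\lambda$ and $z/M\le r\le1$, use the nearest net point and $j=\lceil Mr\rceil+1\le3Mr$. The case $r>1$ is trivial.

*Statement 3.* This is immediate in case (b), so consider case (a). If $\|x'\|_{\rm av}>\Lambda+2K$, statement 1 makes the claim vacuous. Otherwise let

$$\mathcal G=\{i:\|x'^i\|\le2K^3(\Lambda+2K)\}.$$

At most a fraction $1/(2K^3)$ of the agents lie outside $\mathcal G$. Hence $\frac1M\sum_{i\in\mathcal G}E^i(E^i)^\top\succeq I/(2K)$.

Put $\sigma=1/(4KL)$ and fix $\lambda^\circ$ in a $\sigma$-net of $\mathcal B$ of constant size. By Lemma 1, there are points $\xi^{ik}$ of norm at most $C$ with $U^i_k(\xi^{ik},\lambda^\circ)=0$. Let $\chi_{ik}$ be the indicator of $\|x^i-\xi^{ik}\|\le\sigma$. The density bound gives $\mathbb E\chi_{ik}\ge c$ for $i\in\mathcal G$.

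Take $\lambda,\lambda'\in\mathbb B(\lambda^\circ,2\sigma)$, and put $v=\lambda-\lambda'$ and $\Delta U=U^i(x^i,\lambda)-U^i(x^i,\lambda')$. Strong convexity of $f^i$ gives

$$-v^\top E^i\Delta U\ge\|\Delta U\|^2/K .$$

If $\chi_{ik}=1$, the $k$th input has norm at most $3L\sigma<1/K$ at both prices, so it is interior. Subtracting the two stationarity equations for this input gives $\|(E^i_k)^\top v\|\le C\|\Delta U\|$. Therefore

$$-v^\top\big(Y(x,\lambda)-Y(x,\lambda')\big)\ge c\,v^\top Jv,\qquad J=\frac1M\sum_{i\in\mathcal G}\sum_k\chi_{ik}E^i_k(E^i_k)^\top .$$

We have $\mathbb EJ\succeq c'I$ for a constant $c'>0$. By Hoeffding's inequality for the entries of $J$, the bound $J\succeq c'I/2$ holds at all net points with probability at least $1-Ce^{-cM}$. Then $-Y(x,\cdot)$ is uniformly strongly monotone near each point of $\mathcal B$. Subdividing segments shows that it is strongly monotone on $\mathcal B$.

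For $z\le cM$ with $c$ small, the three failure probabilities sum to at most $e^{-2z}$. □

## Appendix B. Proofs of Theorem 1 and Corollary 1

Constants in this appendix do not depend on $\Theta$, except in the final count of message entries. We first compare the rehearsal with the actual future. Let $\tilde G_k$ be defined as in (3), with the actual noise $w_{t+j}$ in place of $\hat w_j$.

**Lemma 3.** Let $k\ge1$. Conditionally on the history up to $x_t$, with probability at least $1-e^{-2z}$,

$$\sup_{\mathcal B^{k+1}}\|G_k-\tilde G_k\|\le C(2L)^k\sqrt{z/M}.$$

*Proof:* For fixed prices, $G_k-\tilde G_k$ is an average of $M$ independent symmetric vectors. The $i$th has norm at most $L^k\sum_{j=1}^k\|\hat w^i_j-w^i_{t+j}\|$. Its coordinates therefore have sub-Gaussian norm at most $\sigma=2kKL^k$.

An average of $M$ independent centered variables of sub-Gaussian norm at most $\sigma$ exceeds $C\sigma\sqrt{u/M}$ in absolute value with probability at most $2e^{-u}$ (Vershynin, 2018, Theorem 2.6.2). Apply this with $u=C(k+1)z$ to every coordinate and every point in a product of $1/M$-nets of $\mathcal B$.

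Both functions are $L^{k+1}$-Lipschitz in each price. Passing from the net to $\mathcal B^{k+1}$ thus adds at most $2(k+1)L^{k+1}/M$. The claim follows from $(k+1)^{3/2}\le C2^k$. □

### Proof of Theorem 1

We treat statements 1 and 2 together, with $\varepsilon=0$ in statement 1.

*Radii.* Take $\Theta\ge4L^2$. The condition $\eta\le\Theta^{-4}$ gives $M\ge\Theta^8$, $z\le\Theta^{-8}M$ and $D\ge2$. Since $\Theta r_k=(\Theta^2\eta)^{2^{-k}}$ and $\eta\ge M^{-1/2}$, we have $D\le\lceil\log_2\log_2M\rceil$.

For the proof, set $r_{-1}=\eta$ and redefine $r_D=2Lr_{D-1}$. By (4) and the choice of $D$, we have $\Theta^{-3}<r_{D-1}\le\Theta^{-2}$, and $r_k\ge\Theta r_{k-1}$ for $0\le k<D$. Consequently $r_k\ge2Lr_{k-1}$ for $0\le k\le D$, and

$$r_k^2+r_{k-2}+(2L)^k\eta\le(2+2L)\,r_{k-1}/\Theta,\qquad 1\le k\le D. \tag{B.1}$$

Induction on $j$ gives

$$z/M\le s_j\le\max\{\Theta^{-1}(\Theta^2\eta)^{2^j},\ z/M\}, \tag{B.2}$$

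and $s_j\le\eta$ for $j\ge1$.

*The good event.* Each actual state is obtained by adding fresh noise to previously determined quantities. The same is true of each rehearsal state $\hat x_k$ computed along the forecasts, for $k\ge1$ and $t+k\ge0$.

Apply Lemma 2 conditionally to these states, and apply Lemma 3, for all $-D\le t\le T$ and $k\le D$. This gives at most $(T+D+1)(2D+1)\le(T+1)M$ events. They all hold with probability at least $1-(T+1)e^{-z}$. The rest of the argument is deterministic.

*Induction on the target time.* Write $\lambda^*_\tau$ for the optimal price in $\mathcal B$ at $x_\tau$. Write $\pi_{t,k}$ for the forecast $\pi_k$ held at the start of period $t$. We claim that, if $\tau\le T$ and $x_0,\dots,x_\tau\in\Omega$, then

$$\|\pi_{\tau-k,k}-\lambda^*_\tau\|\le r_k\quad(0\le k<D),\qquad \|\lambda_\tau-\lambda^*_\tau\|\le r_{-1}. \tag{B.3}$$

For negative $\tau$ all these errors vanish by convention. Fix $\tau\ge0$ and assume (B.3) for all earlier targets. We follow the forecasts of $\lambda^*_\tau$ made in the periods $t=\tau-k$, for $k=D,D-1,\dots,1$.

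In period $t$, the induction hypothesis gives, for $j<k$,

$$\|\pi^+_j-\pi_j\|\le2r_j,\qquad \|\pi^+_j-\lambda_{t+j}\|\le2r_{j-1}. \tag{B.4}$$

If $k<D$, take $\lambda\in\mathcal B\cap\mathbb B(\pi_k,r_k)$. If $k=D$, take $\lambda\in\Gamma$ and put $\pi_D=\lambda$. We bound $h_k(\lambda)-Y(x_\tau,\lambda)$ in three steps.

*Step 1: linearization.* Change the rehearsal prices from $(\pi_0,\dots,\pi_k)$ to $(\pi^+_0,\dots,\pi^+_{k-1},\lambda)$. At stage $j\le k$, each agent's state–price pair moves by at most

$$\sum_{l=0}^jL^{j-l}\,2r_l\le4r_j .$$

The linearization remainder of $\phi^i$ or $y^i$ at that stage is at most $8Lr_j$. It vanishes if the margin exceeds $4r_j$, and also at negative times. By Lemma 2, the average remainder is at most $32C_0Lr_j^2$. Later Jacobians amplify it by at most $L^{k-j}$.

Rounding adds at most $C\varepsilon$, because the price changes have a bounded sum. Summing over $j$ gives

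$$\|h_k(\lambda)-G_k(\pi^+_0,\dots,\pi^+_{k-1},\lambda)\|\le C(r_k^2+\varepsilon).$$

*Step 2: earlier prices.* Replace each $\pi^+_j$ by the price $\lambda_{t+j}$ that is actually applied. By (B.4), this changes $G_k$ by at most

$$\sum_{j<k}2L^{k-j+1}r_{j-1}\le4L^2r_{k-2}.$$

*Step 3: disturbances.* Replace $G_k$ by $\tilde G_k$ using Lemma 3. That bound is uniform in the prices, so their dependence on the noise is harmless. Including $d_{t+1},\dots,d_\tau$ then changes the demand by at most $L^{k+1}\delta$ and yields $Y(x_\tau,\lambda)$.

Since $\varepsilon\le\eta$, the three steps and (B.1) give

$$\|h_k(\lambda)-Y(x_\tau,\lambda)\|\le C\big(r_k^2+r_{k-2}+(2L)^k\eta\big)\le Cr_{k-1}/\Theta. \tag{B.5}$$

*The first forecast, $k=D$.* Put

$$\gamma^+=\mathrm{prox}_{g^*+\mathcal I_{\mathcal B}}(\gamma+Y(x_\tau,\gamma)),\qquad e(\gamma)=\|\gamma-\gamma^+\|.$$

The function $e$ is $(2+L)$-Lipschitz and vanishes at $\lambda^*_\tau$. By (B.5) and nonexpansiveness of the proximal map, the selected grid point satisfies

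$$e(\pi^+_D)\le(2+L)\Theta^{-4}+Cr_{D-1}/\Theta\le C'r_{D-1}/\Theta .$$

Moreover, $\gamma-\gamma^++Y(x_\tau,\gamma)\in\partial(g^*+\mathcal I_{\mathcal B})(\gamma^+)$. Thus (5) gives $\|\gamma^+-\lambda^*_\tau\|\le(1+L)e(\gamma)/\mu$, and so $\|\gamma-\lambda^*_\tau\|\le Ce(\gamma)$. For $\Theta$ large, we conclude that $\|\pi^+_D-\lambda^*_\tau\|\le r_{D-1}$.

*Later forecasts, $k<D$.* The bound from the preceding period shows that $\lambda^*_\tau\in\mathbb B(\pi_k,r_k)$. Then (5) and (B.5) give $\|\pi^+_k-\lambda^*_\tau\|\le r_{k-1}$ for $\Theta$ large. Since $\pi^+_k=\pi_{t+1,k-1}$, this proves the first part of (B.3).

*The rounds of period $\tau$.* We now know that $\|\lambda^0-\lambda^*_\tau\|\le s_0$. Suppose that $\|\lambda^j-\lambda^*_\tau\|\le s_j$. By Lemma 2, at most $C_0Ms_j$ agents have margin at most $s_j$. All other agents have affine demand on $\mathbb B(\lambda^j,s_j)$.

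In a Newton round, the model error on this ball is at most $2LC_0s_j^2+C\varepsilon\le C's_j^2$. By (5),

$$\|\lambda^{j+1}-\lambda^*_\tau\|\le\Theta s_j^2\le s_{j+1}.$$

In the closing round, there are at most $k_{\max}$ marginal agents once $\Theta\ge C_0$, so their records are recovered. The model error is then at most $C\varepsilon$, and (5) gives

$$\|\lambda_\tau-\lambda^*_\tau\|\le C\varepsilon\le\eta .$$

Without the closing round, the price error is at most $s_\ell\le\eta$. In both variants (B.3) follows. The input bounds hold because $U^i$ is $L$-Lipschitz. For $\varepsilon=0$, the closing round gives $\lambda_\tau=\lambda^*_\tau$ exactly.

*Message sizes.* With $\Theta$ fixed, the rehearsal takes at most $CD^2\le C'z$ entries and the records take at most $Ck_{\max}$. By (B.2), this gives (6).

In every period used above, we have $x_t\in\Omega$, or $x_t=\bar x$ with $\|\bar x\|_{\rm av}\le\Lambda+2K+1$. By statement 1 of Lemma 2, all states and all summed linearization coefficients are then at most $CML^D\le C'M^2$ in magnitude. In units of $\varepsilon>0$, they are integers of size at most $C\varepsilon^{-2}$. A prime of $O(\log(1/\varepsilon))$ bits therefore suffices. □

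### Proof of Corollary 1

We have $\eta\le2\sqrt{z/M}$, so (6) is $O(\log M)$. The first claim follows from Theorem 1.

For the second claim, $\|w_t\|_{\rm av}\le2K$ holds for all $t\le T$ with probability at least $1-(T+1)e^{-M}$. Summing (1) then gives, for any admissible inputs,

$$\|x_t\|_{\rm av}\le K^2+K^2(K^2+2K+1).$$

The input $\nu=0$ is strictly feasible, so an optimal price $\lambda$ exists. It is normal to $\mathcal Y$ at $Y(x_t,\lambda)$. Comparing each response $U^i$ with $\nu=0$ gives

$$\frac{\|\lambda\|}K\le\lambda^\top Y(x_t,\lambda)\le\frac1M\sum_i\big[f^i(0,x^i_t)-f^i(U^i,x^i_t)\big]\le C(1+\|x_t\|_{\rm av}).$$

This $C$ does not depend on $\Lambda$. A large enough $\Lambda$ therefore gives $x_t\in\Omega$ for all $t\le T$. □

## Appendix C. Proof of Theorem 2

Both lower bounds use the following identity. For $|\lambda-m|\le1$ and $0\le\beta\le1$,

$$\mathrm{sat}(1+m+\beta-\lambda)+\mathrm{sat}(1+m-\beta-\lambda)=2\,\mathrm{sat}(1+m-\lambda)-(\beta-|\lambda-m|)_+ . \tag{C.1}$$

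Moving two equal agents apart thus subtracts a narrow tent from $H$.

Fix the shared randomness. The $a^i$ are independent standard normal variables. Split the agents into halves I and II, with contributions $H_{\rm I}$ and $H_{\rm II}$ to (7). Let $\Sigma$ be the sum of the messages of half I. The inputs of half II are functions of $\Sigma$ and the states of half II.

*Half I.* Consider the windows $[(j-1)/M,\ j/M)$ for $1\le j\le\sqrt M$. Call a window *good* if it contains exactly two of the points $a^i-1$ from half I, and their midpoint $m_j$ lies in its middle third. Let $\beta_j$ be half the distance between these two points.

Let $Z$ record the good windows, the identities and midpoints of their pairs, and all other states of half I. Given $Z$, the $\beta_j$ are independent. Each has density proportional to $e^{-\beta^2}$ on an interval $[0,\bar\beta_j]$ with $1/(3M)\le\bar\beta_j\le1/(2M)$. This density is at most $4M$.

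Let $H^0$ be the function (7) with all $\beta_j$ set to zero. By (C.1), on $[-\frac12,\frac12]$,

$$H(\lambda)=H^0(\lambda)-\sum_{j\ \rm good}(\beta_j-|\lambda-m_j|)_+ . \tag{C.2}$$

Each tent is supported in the closure of its own window and vanishes at zero. In particular, $Z$ determines $H_{\rm I}(0)$.

Each window is good with probability bounded away from zero. Apply Markov's inequality to the number of windows that are not good, and Chebyshev's inequality to $H_{\rm I}(0)$. We obtain constants $c_1,C_1>0$ such that, with probability bounded away from zero, there are at least $c_1\sqrt M$ good windows and $|H_{\rm I}(0)|\le C_1\sqrt M$. Fix such a value of $Z$.

*Half II.* Write $a^i=\zeta+e^i$, where $\zeta\sim\mathcal N(0,2/M)$ is the mean over half II. It is independent of $e$. Then $H_{\rm II}(\lambda)=\tilde H(\lambda-\zeta)$, where $\tilde H(v)=\sum_i\mathrm{sat}(e^i-v)$.

Note that $|\tilde H(0)|\le|H_{\rm II}(0)|+M|\zeta|$. For large $M$, with probability at least $1/2$, we therefore have $|\tilde H(0)|\le C\sqrt M$ and at least $M/20$ indices with $|e^i|\le\frac12$. Fix such an $e$. The slope of $\tilde H$ on $[-\frac12,\frac12]$ is at most $-M/20$.

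For each good $j$, there is consequently a value $\zeta_j$ of $\zeta$, with $|\zeta_j|\le C/\sqrt M$, at which $H^0(m_j)=0$. The event

$$\mathcal E_j=\{|\zeta-\zeta_j|\le1/(500M)\}$$

has probability at least $c/\sqrt M$. On this event, $|H(m_j)|\le1/500+1/M$, and $H$ has slope at most $-M/20$ on $[-\frac14,\frac14]$. For large $M$, its unique zero therefore satisfies

$$|\lambda^*-m_j|\le1/(12M),$$

whatever the values of the $\beta$'s. In particular, the events $\mathcal E_j$ are disjoint.

*Decoding.* Fix $\zeta$ in $\mathcal E_j$. If $\beta_j\ge1/(12M)$, then (C.2) gives

$$\beta_j=H^0(\lambda^*)+|\lambda^*-m_j|.$$

The right side is a known $2M$-Lipschitz function of $\lambda^*$. An agent of half II with $|e^i|\le\frac12$ has optimal input $a^i-\lambda^*$. Substituting $a^i-u^i_0$ for $\lambda^*$ thus yields an estimate $\hat\beta(\Sigma)$.

If all input errors are at most $M^{-2}/100$, then

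$$\beta_j<\frac1{12M}\qquad\text{or}\qquad|\beta_j-\hat\beta(\Sigma)|\le\frac1{50M}.$$

If $\beta_j$ were independent of $\Sigma$, this event would have probability at most $4(\frac1{12}+\frac1{25})<\frac12$. By Pinsker's inequality, its actual probability is at most $\frac12+\sqrt{I_j/2}$. Here $I_j$ is the mutual information, in nats, between $\beta_j$ and $\Sigma$ for the fixed value of $Z$.

Independence of the $\beta_j$ gives $\sum_jI_j\le b$. If $b\le c_1\sqrt M/16$, at least $c_1\sqrt M/2$ good windows have $I_j\le1/8$. On each corresponding event $\mathcal E_j$, the protocol fails with conditional probability at least $1/4$. Summing over these disjoint events and averaging over $Z$ and $e$ proves the theorem. □

## Appendix D. Proof of Theorem 3

*The instances.* Let $J=\lfloor(M/16)^{1/\ell}\rfloor\ge2$ and $\sigma_j=M^{-3j-1}$. Take the $J$-ary tree of depth $\ell+1$. Assign the center $m_\emptyset=0$ to the root. If a node $v$ has depth $j$, assign to its $k$th child the center

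$$m_{vk}=m_v-k\sigma_{j+1},\qquad 1\le k\le J .$$

The descendants of $v$ have centers within $\sigma_j/8$ of $m_v$. Distinct nodes of depth $j$ therefore have centers at least $3\sigma_j/4$ apart.

Give each internal node $v$ two agents with nominal value $a^i=1+m_v$. This uses at most $4J^\ell\le M/4$ agents. Give the remaining agents a common value in $[-\frac13,0]$, chosen so that the nominal function (7), denoted $H_\emptyset$, vanishes at zero. This defines $\bar x$. The remaining agents are never disturbed, and they make $H$ strictly decreasing on $[-\frac12,\frac12]$.

On this interval, define recursively, for an internal node $v$ of depth $j$,

$$\beta_{vk}=H_v(m_{vk})+k\sigma_{j+1},\qquad H_{vk}(\lambda)=H_v(\lambda)-(\beta_{vk}-|\lambda-m_v|)_+ .$$

We claim that each $H_v$ has the form (7) and satisfies $H_v(m_v)=0$. If this holds for $v$, then $H_v$ is nonincreasing and $M$-Lipschitz, so

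$$k\sigma_{j+1}\le\beta_{vk}\le(M+1)J\sigma_{j+1}\le\sigma_j/M .$$

The definition then gives $H_{vk}(m_{vk})=0$, and (C.1) shows that $H_{vk}$ has the form (7). This proves the claim by induction.

Choose a pointer $X_v\in\{1,\dots,J\}$ at every internal node. The disturbance moves the two agents of $v$ to $1+m_v\pm\beta_{vX_v}$. It satisfies $|d^i_0|\le4M^{-2}\le1/M$.

Let $v^*$ be the leaf reached by following the pointers from the root. A node of depth $j$ off this path has its center at distance at least $5\sigma_j/8$ from $m_{v^*}$, so its tent vanishes there. Hence $H(m_{v^*})=H_{v^*}(m_{v^*})=0$, and $\lambda^*=m_{v^*}$.

The leaf centers are at least $3\sigma_{\ell+1}/4$ apart. An undisturbed agent whose input error is at most $M^{-3\ell-5}$ therefore identifies $v^*$ from the broadcasts alone.

*The information bound.* Draw the pointers independently and uniformly. Fix the shared randomness so that the average success probability is at least $3/4$.

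Group the disturbed agents by depth, and let $X^j$ be the pointers at depth $j$. Let $\Pi_j$ list the $\ell+1$ group sums in each of the first $j$ rounds. This list determines the broadcasts. Let $v_j$ be the path node of depth $j$, and put

$$k_j=X_{v_j},\qquad \mathcal F_j=(X^0,\dots,X^{j-1},\Pi_j).$$

Define $\Delta_j$ as the expected total variation distance between the law of $k_j$ given $\mathcal F_j$ and the uniform law. Then $\Delta_0=0$.

Fix $j<\ell$. Given $\mathcal F_j$, the variables $X^j,\dots,X^\ell$ are independent, since a fixed transcript restricts each group separately. Let $\mathcal F'$ consist of $\mathcal F_j$ and the sum sent by group $j+1$ in round $j+1$. Conditional independence has two consequences:

- the law of $X^{j+1}$ given $\mathcal F_{j+1}$ equals its law given $\mathcal F'$;
- the law of $k_j$ given $\mathcal F'$ equals its law given $\mathcal F_j$.

Let $\tau_k\in[0,1]$ be the total variation distance from uniform of the pointer at the $k$th child of $v_j$, given $\mathcal F'$. The two facts above yield

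$$\Delta_{j+1}=\mathbb E\,\tau_{k_j}\le\Delta_j+\frac1J\sum_{k=1}^J\mathbb E\,\tau_k .$$

Given $X^0,\dots,X^{j-1}$, these $J$ pointers are independent and uniform. The rest of $\mathcal F'$ has at most $\ell(\ell+1)b\le2\ell^2b$ bits. Its conditional mutual informations with the $J$ pointers therefore sum to at most $2\ell^2b$. By the inequalities of Pinsker and Jensen, the average above is at most $\ell\sqrt{b/J}$. Thus $\Delta_\ell\le\ell^2\sqrt{b/J}$.

Any guess of $k_\ell$ from the broadcasts is correct with probability at most $1/J+\Delta_\ell$. Since $J\ge2$, success probability $3/4$ requires $\Delta_\ell\ge1/4$. Hence $b\ge J/(16\ell^4)$. The theorem follows from $J\ge M^{1/\ell}/32$. □
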